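# A One-Induction Proof of Convergence for Opinion Formation with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the variant of the Friedkin–Johnsen model in which every agent hears one random friend per round. Fotakis, Kandiros, Kontonis and Skoulakis proved that under Follow the Leader, the expected distance of $n$ agents from equilibrium after $t$ rounds is $O(\sqrt{\log n}\,(\log t)^2/t^{\min(1/2,\rho)})$, where $\rho$ is the smallest self confidence. We prove this theorem by one short induction that rests on the convexity of the hyperbolic cosine. The proof quotes no concentration inequality, and it improves $(\log t)^2$ to $\sqrt{\log t}$. We also give a short, separate proof of their lower bound, with the optimal exponent $1/2$ in place of $1+c$.

## 1 Introduction

In the model of Friedkin and Johnsen [FJ90] (FJ model), each of $n$ agents balances a private belief against the views of her friends. Agent $i$ has an internal opinion $s_i\in[0,1]$ and a self confidence $\alpha_i\in(0,1]$, and she gives friend $j$ a share $p_{ij}$ of her attention. Repeated averaging leads the expressed opinions to the equilibrium $x^*\in[0,1]^n$ defined by

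$$x_i^*=(1-\alpha_i)\sum_j p_{ij}x_j^*+\alpha_i s_i. \tag{1}$$

Bindel, Kleinberg and Oren [BKO11] studied $x^*$ as the Nash equilibrium of a game with quadratic disagreement costs.

### 1.1 Motivation and setting

Fotakis, Kandiros, Kontonis and Skoulakis [FKKS] considered a version of this game with much less communication. In each round, agent $i$ sees a single friend $j$, drawn with probability $p_{ij}$, and pays

$$(1-\alpha_i)(x_i-x_j)^2+\alpha_i(x_i-s_i)^2 .$$

Their main theorem concerns *Follow the Leader* (FTL), under which an agent expresses the opinion that would have been cheapest over her past meetings. It shows that the opinions approach $x^*$ at a polynomial rate.

Their proof has four stages.

1. Hoeffding's inequality and a union bound over all agents and rounds give a good event.
2. On that event, an induction bounds the largest error by a recursion involving all earlier rounds.
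3. The recursion is differenced, unrolled and estimated by integrals, separately for small and large self confidence.
4. The failure probability is tuned to obtain a bound in expectation.

**Question 1.** *Can the convergence rate be read off from a single round of the dynamics?*

### 1.2 Contribution

We show that it can. We take the textbook proof of the Azuma–Hoeffding inequality, add one use of convexity, and apply it to the error of an individual agent. The initial error, the sampling noise and the spread of errors through the network are then all handled in the same induction step. There is no good event, auxiliary process, unrolled recursion or case analysis. The complete proof is in Section 3.

Section 4 is independent of Section 3. It shortens and sharpens the lower bound of [FKKS], which applies to all update rules based on the observed opinions.

### 1.3 Related Work

The closest work is [FKKS], to which the model, the dynamics and the original forms of both theorems are due.

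The FTL dynamics is a stochastic approximation scheme with step size $1/t$ for a contraction in the maximum norm. For Q-learning, the effect of this step size on the exponent goes back to Szepesvári [Sze97]. Wainwright [Wai19] bounds such schemes by sandwiching the error around an auxiliary noise process, though his explicit rates are for other step sizes. The moment generating function of that noise process can be bounded by induction over time, as in [KPR+20]. Chandak [Cha26] recently gave an elementary analysis of general contractive schemes, also through auxiliary iterates. Chen, Maguluri and Zubeldia [CMZ23] instead bound exponential moments of a smoothed norm of the error. These works treat more general problems. Here the mean update is linear with non-negative coefficients, which lets us dispense with both the auxiliary process and the smoothing.

Our tools are classical. The chord bound in Lemma 1 is the one used by Hoeffding [Hoe63] and Azuma [Azu67]. Iterating an exponential moment while a contraction shrinks its parameter is familiar from concentration for Markov chains [Oll09]. The passage to the maximum over agents is the usual one [BLM13, Section 2.5]. Section 4 combines the three-agent reduction of [FKKS] with Le Cam's two-point method (see [Yu97]). The idea that an estimator can be unusually accurate only on a small set of parameters is also Le Cam's, and Vovk [Vov09] proves a form of it in which that set is countable. We prove all of these ingredients in the form in which we use them.

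## 2 Our Results and Techniques

**Definition 1.** *An instance is a triple $I=(P,s,\alpha)$, where $P=(p_{ij})$ is a non-negative $n\times n$ matrix whose rows sum to $1$, $s\in[0,1]^n$ and $\alpha\in(0,1]^n$. We write $\rho=\min_i\alpha_i$.*

The model of [FKKS] also allows agents without friends. Such an agent has $\alpha_i=1$ and always expresses $s_i$, so setting $p_{ii}=1$ includes her in Definition 1 without changing any opinion. The right side of (1) defines a $(1-\rho)$-contraction of $[0,1]^n$ in the maximum norm, so $x^*$ exists and is unique.

Let $W_i^t$ be the friend whom $i$ meets in round $t$. Thus $\mathbf P[W_i^t=j]=p_{ij}$, and different rounds are independent. An agent's total past cost is a quadratic function of her opinion, and minimizing it gives the following rule.

---

**Algorithm 1** FTL dynamics

1. Agent $i$ starts from $x_i(0)=s_i$.
2. In round $t\ge 1$ she expresses

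$$x_i(t)=\frac{1-\alpha_i}{t}\sum_{\tau=0}^{t-1}x_{W_i^\tau}(\tau)+\alpha_i s_i. \tag{2}$$

---

All opinions stay in $[0,1]$, since (2) is a convex combination. In Section 3 we prove the main theorem.

**Theorem 1.** *For every instance and every $t\ge1$, the FTL dynamics satisfies*

$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\frac{\sqrt{2\ln(2n)\,(3+2\ln t)}}{t^{\min(1/2,\rho)}} .$$

The bound in [FKKS, Theorem 1] is $C\sqrt{\log n}\,(\log t)^2/t^{\min(1/2,\rho)}$ with a universal constant $C$. It is to be read for $n,t\ge2$, where the logarithms are positive. In that range our numerator is at most $6\sqrt{\ln n\,\ln t}\le 12\sqrt{\ln n}\,(\ln t)^2$, so Theorem 1 implies their statement in full.

In Section 4 we consider the following class of rules from [FKKS], which contains FTL.

**Definition 2.** *An update rule $A$ is* opinion dependent *if, for each $t$, the opinion $x_i^A(t)$ is a fixed function of $s_i$, $\alpha_i$ and the $t$ opinions that agent $i$ has heard so far.*

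**Theorem 2.** *Every opinion dependent rule $A$ has a three-agent instance on which $\mathbf E[\|x^A(t)-x^*\|_\infty]\ge 1/(48\sqrt t)$ for infinitely many $t$.*

Theorem 3 of [FKKS] gives $\Omega(1/t^{1+c})$ for every $c>0$. Its proof shows that $t^{1+c}$ times the error does not tend to zero, so that bound is also established for infinitely many $t$.

## 3 The Convergence Rate of FTL Dynamics

**Theorem 1.** *For every instance and every $t\ge1$, the FTL dynamics satisfies*

$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\frac{\sqrt{2\ln(2n)\,(3+2\ln t)}}{t^{\min(1/2,\rho)}} .$$

We first describe the idea. In round $t$, the error of agent $i$ is obtained by averaging the previous errors, shrinking the average by $1-\alpha_i/t$, and adding centered noise of size at most $1/t$. A Gaussian bound on exponential moments passes through all three operations. Averaging preserves it, however correlated the errors are. Shrinking multiplies its variance parameter by $(1-\alpha_i/t)^2$, and the noise adds $1/t^2$ to that parameter.

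Write $y(t)=x(t)-x^*$ and $\beta=\min(1/2,\rho)$, and set

$$v_t=\frac{1+2H_t}{(t+1)^{2\beta}},\qquad\text{where } H_t=\sum_{k=1}^t\frac1k \text{ and } H_0=0 .$$

We will use the inequality $\cosh u\le e^{u^2/2}$, which follows by comparing power series.

**Lemma 1.** *For every $t\ge0$, every agent $i$ and every real $\lambda$,*

$$\mathbf E\big[\cosh(\lambda y_i(t))\big]\le e^{\lambda^2v_t/2}.$$

*Proof.* We use induction on $t$. The case $t=0$ holds because $|y_i(0)|\le1$ and $v_0=1$. For $t\ge1$, rule (2) gives

$$t\,x_i(t)=(t-1)\,x_i(t-1)+(1-\alpha_i)\,x_{W_i^{t-1}}(t-1)+\alpha_is_i. \tag{3}$$

Condition on the history $\mathcal F$ of the meetings before round $t-1$. This fixes $x(t-1)$ and leaves the distribution of $W_i^{t-1}$ unchanged. By (3) and (1), the conditional mean of $y_i(t)$ is

$$m=\frac{t-1}{t}\,y_i(t-1)+\frac{1-\alpha_i}{t}\sum_jp_{ij}\,y_j(t-1).$$

The coefficients are non-negative constants with sum $\gamma=1-\alpha_i/t$. Hence $m=\gamma\sum_jq_j\,y_j(t-1)$ for some non-random probability vector $q$.

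Since opinions lie in $[0,1]$, equation (3) also shows that $y_i(t)\in[m-1/t,\,m+1/t]$. On this interval the convex function $u\mapsto\cosh(\lambda u)$ lies below its chord, so

$$\mathbf E\big[\cosh(\lambda y_i(t))\mid\mathcal F\big]\le\frac{\cosh(\lambda m-\lambda/t)+\cosh(\lambda m+\lambda/t)}{2}=\cosh(\lambda/t)\cosh(\lambda m).$$

We apply convexity to $\cosh(\lambda m)$, take expectations, and use the induction hypothesis at $\gamma\lambda$:

$$\mathbf E\big[\cosh(\lambda y_i(t))\big]\le e^{\lambda^2/(2t^2)}\sum_jq_j\,\mathbf E\big[\cosh(\gamma\lambda\,y_j(t-1))\big]\le\exp\!\Big(\frac{\lambda^2}{2}\Big(\gamma^2v_{t-1}+\frac1{t^2}\Big)\Big).$$

Finally, $0\le\gamma\le e^{-\beta/t}\le\big(\tfrac{t}{t+1}\big)^{\beta}$ and $(t+1)^{2\beta}\le 2t$. Therefore

$$\gamma^2v_{t-1}+\frac1{t^2}\le\frac{1+2H_{t-1}}{(t+1)^{2\beta}}+\frac{2/t}{(t+1)^{2\beta}}=v_t. \qquad\square$$

*Proof of Theorem 1.* Let $\lambda>0$. By Jensen's inequality, the bound $e^{|u|}\le2\cosh u$ and Lemma 1,

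$$e^{\lambda\mathbf E[\|y(t)\|_\infty]}\le\mathbf E\big[e^{\lambda\|y(t)\|_\infty}\big]\le2\sum_i\mathbf E\big[\cosh(\lambda y_i(t))\big]\le2n\,e^{\lambda^2v_t/2}. \tag{4}$$

Taking logarithms and choosing $\lambda=\sqrt{2\ln(2n)/v_t}$ gives $\mathbf E[\|y(t)\|_\infty]\le\sqrt{2v_t\ln(2n)}$. Since $H_t\le1+\ln t$, we have $v_t\le(3+2\ln t)/t^{2\beta}$, and the theorem follows. $\square$

*Remark 1.* Markov's inequality and (4) with $\lambda=\varepsilon/v_t$ also give the tail bound $\mathbf P[\|x(t)-x^*\|_\infty\ge\varepsilon]\le2n\,e^{-\varepsilon^2/(2v_t)}$ for every $\varepsilon>0$.

*Remark 2.* The induction needs only $v_0\ge1$ and $v_t\ge(1-\rho/t)^2v_{t-1}+1/t^2$. These conditions also hold for

$$v_t=(t+1)^{-2\rho}\Big(1+\sum_{k=1}^t\frac{(k+1)^{2\rho}}{k^2}\Big).$$

The sum is bounded when $\rho<1/2$ and is $O(t^{2\rho-1})$ when $\rho>1/2$. So for $\rho\ne1/2$ the expected error is $O(\sqrt{\ln(2n)}/t^{\min(1/2,\rho)})$, with a constant that depends on $\rho$.

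## 4 Lower Bound for Opinion Dependent Dynamics

As [FKKS] point out, the two-point method normally produces a hard instance that changes with $t$. We avoid this by choosing the two instances first and the round $t$ afterwards.

**Theorem 2.** *Every opinion dependent rule $A$ has a three-agent instance on which $\mathbf E[\|x^A(t)-x^*\|_\infty]\ge 1/(48\sqrt t)$ for infinitely many $t$.*

*Proof.* For $p\in[1/4,3/4]$, let $I_p$ be the following instance, with $s=(1,0,0)$ and $\alpha=(1,1,3/4)$. Agents 1 and 2 meet only each other. Agent 3 meets agent 1 with probability $p$ and agent 2 otherwise. Then $x^*=(1,0,p/4)$. Let $R_t(p)$ denote $\mathbf E[\|x^A(t)-x^*\|_\infty]$ on $I_p$.

The opinions of agents 1 and 2 are deterministic and do not depend on $p$. Hence $x_3^A(t)=f_t(w)$, where $w\in\{0,1\}^t$ records when agent 3 met agent 1, and the function $f_t$ does not depend on $p$. The distribution $\mu_p$ of $w$ is that of $t$ independent Bernoulli$(p)$ bits.

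Take $p,q\in[1/4,3/4]$ whose distance $d=|p-q|$ satisfies $td^2\le1/8$. By Cauchy–Schwarz, independence and $q(1-q)\ge3/16$,

$$\|\mu_p-\mu_q\|_1^2\le\sum_w\frac{(\mu_p(w)-\mu_q(w))^2}{\mu_q(w)}=\Big(1+\frac{d^2}{q(1-q)}\Big)^t-1\le e^{2/3}-1<1 .$$

For every $w$ we have $|f_t(w)-p/4|+|f_t(w)-q/4|\ge d/4$, and so

$$R_t(p)+R_t(q)\ge\frac d4\sum_w\min\big(\mu_p(w),\mu_q(w)\big)=\frac d4\Big(1-\frac12\|\mu_p-\mu_q\|_1\Big)\ge\frac d8. \tag{5}$$

For $k\ge1$, let $G_k$ be the set of $p\in[1/4,3/4]$ such that $R_t(p)<1/(48\sqrt t)$ for all $t\ge k$. Suppose that $G_k$ is infinite. Then it contains distinct points $p,q$ so close that $t=\lfloor1/(8d^2)\rfloor$ is at least $k$ and at least $1/(9d^2)$. For this $t$, inequality (5) gives $R_t(p)+R_t(q)\ge1/(24\sqrt t)$, contradicting $p,q\in G_k$.

Thus every $G_k$ is finite and $\bigcup_kG_k$ is countable. Any $p\in[1/4,3/4]$ outside this union gives the required instance. $\square$

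*Remark 3.* These instances have $\rho=3/4$, so FTL has error $O(1/\sqrt t)$ on them by Remark 2. On this family, the bound of Theorem 2 is therefore optimal up to the constant.
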